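# Adam under Generalized Smoothness: Sharp Rates and an Impossibility Threshold in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam converges with high probability under $L_0$–$L_p$ smoothness and a generalized second-moment ABC condition for every $p<2$. For the expected average squared gradient norm, Jin et al. (2026a) proved the rate $\widetilde O(T^{-1/2})$ when $p<1$, and only a lower bound $\Omega(T^{-1/3})$ when $1\le p<2$. We show that this remaining range splits into three regimes.

For $p=1$ and second moments of at most quadratic growth, Adam attains $O(T^{-1/2})$. For $p=1$ and faster growth, we determine its worst-case exponent for every second-moment memory up to the horizon. The rate is $\widetilde\Theta(T^{-1/4})$ at $\beta_2=1-1/T$ and $\widetilde\Theta(T^{-2/5})$ at the best $\beta_2$. For $p>1$, Adam is no faster than $1/\log T$, even with sub-Gaussian noise. Under affine variance, no algorithm then has a polynomial rate: the minimax rate is $\Theta(1/\log^2T)$. Halting Adam when it leaves a ball attains this minimax rate, and restores $O(T^{-1/2})$ at $p=1$.

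## 1 Introduction

Generalized smoothness lets curvature grow with a power $p$ of the gradient norm (Zhang et al., 2020; Chen et al., 2023). It has become a common setting for explaining the stability of Adam (Kingma and Ba, 2015). Li et al. (2023) proved high-probability convergence for $p<2$ with light-tailed noise and asked whether second moments suffice. Jin et al. (2026a) showed that they do, even when the second moment grows polynomially with the function gap and the gradient norm.

These theorems discard the runs that leave a sublevel set. A bound in expectation must account for them. It therefore requires knowing both how unlikely an escape is and how large the gradient becomes afterwards. For $p<1$ the gradient grows polynomially with distance, and rough estimates are enough. For $p\ge1$ it can grow exponentially or faster. Here Jin et al. (2026a) ruled out the square-root rate for one calibration of Adam. Their result does not determine the true rate, whether another $\beta_2$ helps, or whether other algorithms face the same obstruction. This paper answers these three questions.

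**Contributions.** Let $\rho$ be the growth exponent of the second moment. The table lists worst-case rates for the expected squared gradient norm, with the stepsize optimized. Every entry in the last three rows is proved here.

| Regime | Adam, $\beta_2=1-1/T$ | Adam, best $\beta_2$ | Best algorithm |
|---|---|---|---|
| $p<1$ | $O(\log T/\sqrt T)$ (Jin et al., 2026a) | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| $p=1,\ \rho\le2$ | $O(T^{-1/2})$ | $O(T^{-1/2})$ | $O(T^{-1/2})$ |
| $p=1,\ \rho>2$ | $\widetilde\Theta(T^{-1/4})$ | $\widetilde\Theta(T^{-2/5})$ | $O(T^{-1/2})$ |
| $1<p<2$, affine variance, $d\ge2$ | $\Omega(1/\log T)$ | $\Omega(1/\log T)$ | $\Theta(1/\log^2T)$ |

- *The threshold for Adam.* Under bounded variance and in dimension at least two, Adam has a polynomial rate in expectation if and only if $p\le1$. This settles the expectation version of the question of Li et al. (2023) for the Adam family of Section 3.1.
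- *Sharp exponents at the threshold.* For $p=1$ and $\rho>2$, our upper and lower bounds match up to logarithms for every memory length up to the horizon. The exponent has four linear pieces and is not monotone in the memory.
- *The threshold for all algorithms.* For $p>1$ and affine variance, reaching $\mathbb E\|\nabla f\|\le\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ queries. The lower bound holds for convex functions of one variable. On the same class, polynomially many queries suffice with high probability.
- *A repair.* One distance test makes Adam minimax optimal for $p>1$ under affine variance, and polynomially faster for $p=1$, $\rho>2$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the theorems, and Section 5 explains the mechanisms behind them. Appendices A–D give complete proofs.

## 2 Related Work

The closest paper is Jin et al. (2026a), whose assumptions, algorithm and criterion we adopt. It builds on the stopping-time and de-preconditioning method of Jin et al. (2026b). Two of our hard instances develop ideas of Jin et al. (2026a): a spike that freezes the denominator, and an oracle that points uphill where the gradient is large. Hong and Lin (2024) give high-probability bounds for $p<2$ under an exponential-moment condition.

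The expectation guarantees that we know of under generalized smoothness all have $p\le1$. They include variance-reduced methods (Chen et al., 2023; Liu et al., 2023) and scalar Adam (Wang et al., 2024). Zhang et al. (2025) bound the expected gradient norm of coordinatewise Adam. They use coordinatewise assumptions, $1-\beta_2\asymp T^{-1/2}$, and an offset inside the square root. Theorem 4.1(b) treats the usual offset, a Euclidean smoothness condition, gap-dependent noise and the squared norm.

Under global smoothness, Jin et al. (2026c) find sharp expected rates for heavy-tailed noise at $\beta_2=1-1/T$. The bias caused by finite memory goes back to Reddi et al. (2018). Kim (2026) proves a stationarity lower bound in terms of the memory for a restricted range of stepsizes; our Lemma C.2 uses a related two-point oracle. The oracle lower bounds of Arjevani et al. (2023) for smooth objectives, and of Liang and Luo (2026) for $p=1$, are polynomial in $1/\varepsilon$.

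Our upper bounds use a predictable surrogate for the denominator, following Ward et al. (2020) and Défossez et al. (2022). The exponential supermartingales are in the tradition of Freedman (1975) and Bercu and Touati (2008).

## 3 Preliminaries

### 3.1 Adaptive Moment Estimation (Adam)

The oracle returns $g_t=\mathsf G(\theta_t;\zeta_t)$, with $\zeta_t$ independent and identically distributed. We write $\mathbb E_{t-1}$ for expectation given $\mathscr F_{t-1}=\sigma(\zeta_1,\dots,\zeta_{t-1})$. Starting from $m_0=0$ and $v_0=v_{\rm init}\mathbf 1$, Adam performs the coordinatewise updates
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t-\frac{\alpha m_t}{\sqrt{v_t}+\epsilon}.
$$
As in Jin et al. (2026a), there is no bias correction, and $\beta_1\in[0,1)$, $v_{\rm init}>0$ and $\epsilon>0$ are fixed. The parameters $\alpha$ and $\beta_2$ may depend on the horizon $T$. Define the *memory* and the *jump size* by
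$$
N=\frac1{1-\beta_2},\qquad a=\alpha\sqrt N .
$$
Throughout, $\max\{2,(1-\beta_1)^{-1}\}\le N\le T$. In particular $\beta_2\ge\max\{1/2,\beta_1\}$.

### 3.2 Analytic Assumptions

Let $\mathcal C$ be the class of instances $(f,\mathsf G,\theta_1)$ on $\mathbb R^d$ that satisfy the following conditions with given constants.

**Assumption 3.1.** $f^*=\inf f>-\infty$ and $f(\theta_1)-f^*\le\Delta$.

**Assumption 3.2.** $f\in C^1$, $p\in[0,2)$, and whenever $\|x-x'\|\le1/L_p$,
$$\|\nabla f(x)-\nabla f(x')\|\le(L_0+L_p\|\nabla f(x)\|^p)\|x-x'\|.$$

**Assumption 3.3.** For every $x$, $\mathbb E\,\mathsf G(x;\zeta)=\nabla f(x)$ and
$$\mathbb E\|\mathsf G(x;\zeta)\|^2\le A(f(x)-f^*)^{\rho_1}+B\|\nabla f(x)\|^{\rho_2}+C .$$

Put $\rho=\max\{\rho_1\mathbf 1_{A>0},\rho_2\mathbf 1_{B>0}\}$. With $A=0$ and $\rho_2=2$, the case $B=1$ is bounded variance and $B>1$ is affine variance. The quantities of interest are
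$$
R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2,\qquad \mathcal R_T(N)=\inf_{\alpha>0}\ \sup_{\mathcal C}R_T .
$$

**Conventions.** The positive constants $c,K$ depend only on $d,\beta_1,v_{\rm init},\epsilon$ and the parameters of $\mathcal C$. They may change between occurrences. Numbered constants are fixed within each proof, and the unnumbered constants used to justify their choice do not depend on them. All statements are for $T$ above a threshold depending on the same parameters.

In lower bounds we assume that $L_0,L_p,\Delta,C$ exceed a constant depending only on $p,A,B,\rho_1,\rho_2$. Increasing these four parameters only enlarges $\mathcal C$.

## 4 Results

**Theorem 4.1 (Square-root rate).** With $\alpha=c/\sqrt T$, Adam satisfies $\sup_{\mathcal C}R_T\le K/\sqrt T$ in each of the following cases:

(a) $p<1$, $\rho$ is arbitrary, and $N=\sqrt T$;

(b) $p\le1$, $\rho\le2$, and $N=T$.

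**Theorem 4.2 (Sharp rate at $p=1$).** Let $p=1$ and $\rho>2$, and define
$$
\varphi_T(N)=\max\Big\{\frac1N,\ \frac{N^{1/4}}{\sqrt T},\ \min\Big\{\frac NT,\frac1{N^{1/4}}\Big\}\Big\}.
$$
For every admissible $N$,
$$
\frac{c\,\varphi_T(N)}{\log T}\le\mathcal R_T(N)\le K\varphi_T(N)(\log T)^{1/4}.
$$
The upper bound holds without the logarithm when $N\le T^{4/5}$.

Thus for $N=T^\nu$ the rate is $T^{-e(\nu)}$ up to logarithms, where:

| $\nu$ | $[0,\frac25]$ | $[\frac25,\frac23]$ | $[\frac23,\frac45]$ | $[\frac45,1]$ |
|---|---|---|---|---|
| $e(\nu)$ | $\nu$ | $\frac12-\frac\nu4$ | $1-\nu$ | $\frac\nu4$ |

To guarantee $R_T\le\varepsilon^2$, Adam needs $\widetilde\Theta(\varepsilon^{-8})$ steps with $N=T$, and $\widetilde\Theta(\varepsilon^{-5})$ steps with the optimal memory $N=T^{2/5}$. The next theorem recovers the classical $\varepsilon^{-4}$.

**Theorem 4.3 (Halted Adam).** Let $U=cT^{1/4}$ if $p\le1$, and $U=c\log T$ if $1<p<2$. There are constants $c_1,K_1$ with the following property. Run Adam with $N=U^2$ and $\alpha=c_1U^2/T$, and let $\sigma$ be the first $t$ with $\|\theta_t-\theta_1\|>K_1U$. Then, for arbitrary $\rho$,
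$$
\sup_{\mathcal C}\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_{t\wedge\sigma})\|^2\le\frac K{U^2}.
$$

### 4.1 Rate obstructions

**Theorem 4.4 (No polynomial rate for $p>1$).** Let $1<p<2$ and $\rho_2\ge2$.

(a) If $B>1$, every randomized algorithm that outputs $\hat\theta$ after at most $T$ queries satisfies
$$\sup_{\mathcal C}\mathbb E\|\nabla f(\hat\theta)\|\ge\frac c{\log T}.$$
Two convex one-dimensional instances suffice. Consequently,
$$\inf_{\rm algorithms}\ \sup_{\mathcal C}\ \mathbb E\|\nabla f(\hat\theta)\|^2=\Theta\big((\log T)^{-2}\big).$$

(b) If $B\ge1$ and $d\ge2$, then $\mathcal R_T(N)\ge c/\log T$ for every admissible $N$. This remains true when $\mathcal C$ is restricted to oracles with $\mathbb E\exp(\|\mathsf G(x;\zeta)-\nabla f(x)\|^2)\le4$.

These obstructions come from rare runs with very large gradients, so they are consistent with the known high-probability theorems.

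## 5 Proof Sketch

### 5.1 Upper Bounds

**The cost of an escape.** One sample moves the iterate by $O(a)$, so leaving a sublevel set has probability at most about $e^{-c/a}$. With long memory this estimate is far from sharp, because each spike enlarges the denominator for later spikes. We capture this effect with a quadratic penalty weighted by the reciprocal logarithm of the accumulator. Up to logarithms, the resulting exponent is
$$\max\{1/a,\ 1/(\alpha^2T)\}.$$

**The damage from an escape.** For $p=1$, Adam travels at speed $\alpha$ when successive samples have comparable size. When they grow exponentially along the path, the accumulator lags and the speed can reach $a^2$. The logarithm of the gradient therefore reaches at most about
$$\max\{\alpha T,\ a^2T\}.$$
The first entries of the two maxima balance at $\alpha_*=N^{-1/4}T^{-1/2}$, and so do the second entries. This is the critical stepsize.

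**From localization to stationarity.** Bounding the denominator by its maximum over the run loses a factor $\sqrt{T/N}$. When $\alpha N$ is small, the accumulator forgets faster than the gradient changes. Their product then contracts over windows of length $N$, which removes the loss.

### 5.2 Hard Instances

For $p=1$ and $\alpha\gg\alpha_*$, periodic spikes lift the iterate up the graph of $e^x$. At height $O(\log T)$, superquadratic noise can hide the sign of the gradient for the rest of the run. Three instances with bounded gradients cover the smaller stepsizes.

For $p>1$, the gradient can reach $e^{KT}$ within distance $O(\log T)$. An affine-variance oracle can hide it from all $T$ queries with probability $e^{-O(T)}$, so no algorithm can afford to travel that far. For light-tailed noise we hide the slope geometrically, by twisting the objective near the points that Adam visits.

## 6 Conclusion

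Polynomial convergence in expectation ends at $p=1$, although it persists with high probability for all $p<2$. At $p=1$ the rate of Adam depends on whether the second moment grows superquadratically, and in that case it depends sharply on the memory. We have not tracked the dependence on dimension. The results on Adam do not cover time-varying parameters or horizon-dependent $\beta_1$ and $\epsilon$, and a logarithmic gap remains in Theorem 4.2.

## A Gradient growth and martingale tools

Write $\Psi=f-f^*+1$ and $\Gamma(x)=\sup_{\|\theta-\theta_1\|\le x}\|\nabla f(\theta)\|$.

**Lemma A.1.** We have $\|\nabla f\|\le K\Psi^{\max\{1,1/(2-p)\}}$. For $x\ge1$,
$$
\Gamma(x)\le Kx^{1/(1-p)}\ \ (p<1),\qquad \Gamma(x)\le e^{Kx}\ \ (p\le1),\qquad \Gamma(x)\le\exp(e^{Kx})\ \ (p<2).
$$

*Proof.* The first two bounds follow from Lemmas C.1 and C.3 of Jin et al. (2026a); the first also gives $\|\nabla f(\theta_1)\|\le K$. Along a segment of length at most $1/L_p$, Assumption 3.2 lets $Y=2+\|\nabla f\|$ grow to at most $KY^{\max\{1,p\}}$. Iterating $\lceil L_px\rceil$ times gives the other two. ∎

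We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.
- *The Burkholder–Rosenthal inequality* (Burkholder, 1973). Suppose a martingale in $\mathbb R^d$ starts at $0$, has increments of norm at most $\kappa$, and has total conditional variance at most $\kappa^2$. Then $\mathbb E\max_k\|M_k\|^4\le K\kappa^4$.
- *The maximal inequality for averages.* For nonnegative i.i.d. $\xi_t$, $\ \mathbb P(\sup_n n^{-1}\sum_{t\le n}\xi_t>x)\le\mathbb E\xi_1/x$.

## B Proofs of the upper bounds

### B.1 Normalized estimates

Let $h_t=\nabla f(\theta_t)$ and $\beta'=\beta_1/(1-\beta_1)$. Define, coordinatewise,
$$
\begin{aligned}
&D_t=\sqrt{v_t}+\epsilon, &&\bar D_t=\sqrt{\beta_2v_{t-1}}+\epsilon,\\
&r_t=g_t/D_t, &&u_t=m_t/D_t,\\
&s_t=(\mathbb E_{t-1}g_t^2)^{1/2}, &&b_t=\bar D_t+s_t/\sqrt N,\\
&\ell_t=1+\log(1+v_t/\epsilon^2), &&\bar\ell_t=1+\log(1+\beta_2v_{t-1}/\epsilon^2),\\
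&z_t=\theta_t-\alpha\beta'u_{t-1}, &&y_t=r_t-\beta'm_{t-1}(\bar D_t^{-1}-D_t^{-1}).
\end{aligned}
$$
Here $z_t$ is the usual auxiliary sequence for momentum. The vectors $h_t,z_t,s_t,b_t,\bar\ell_t$ are $\mathscr F_{t-1}$-measurable.

**Lemma B.1.** In every coordinate and for all $t,n\ge1$,
$$
|r_t|\le\sqrt N,\qquad |u_t|\le2\sqrt N,\qquad \sum_{t\le n}u_t^2\le4\sum_{t\le n}r_t^2, \tag{1}
$$
$$
\sum_{t\le n}r_t^2\le N\ell_n+2n,\qquad \sum_{t\le n}\frac{r_t^2}{\bar\ell_t}\le2N\log\ell_n+4n, \tag{2}
$$
$$
z_{t+1}-z_t=-\alpha y_t+w_t,\qquad |w_t|\le\frac{K\alpha|u_{t-1}|}N,\qquad |y_t|\le K|r_t|, \tag{3}
$$
$$
\mathbb E_{t-1}r_t^2\le\frac{4s_t^2}{b_t^2},\qquad \Big|\mathbb E_{t-1}y_t-\frac{h_t}{b_t}\Big|\le\frac{Ks_t(\mathbb E_{t-1}r_t^2)^{1/2}}{\sqrt N\,b_t}. \tag{4}
$$

*Proof.* Put $\gamma=\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$, so that $(1-\beta_1)/(1-\gamma)\le2$. For $k\le t$, the accumulator recursion gives
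$$
\beta_1^{t-k}|g_k|\le\gamma^{t-k}\sqrt{Nv_t},\qquad \beta_1^{t-k}|g_k|/D_t\le\gamma^{t-k}|r_k|. \tag{5}
$$
Hence $|m_t|\le2\sqrt{Nv_t}$ and $|u_t|\le(1-\beta_1)\sum_k\gamma^{t-k}|r_k|$. With Young's convolution inequality, this proves (1).

Next,
$$
\frac{r_t^2}N\le\frac{v_t-\beta_2v_{t-1}}{v_t+\epsilon^2}\le\min\{1,\ell_t-\bar\ell_t\},\qquad 0\le\ell_{t-1}-\bar\ell_t\le\frac2N .
$$
Telescoping gives the first part of (2). Since $\bar\ell_t\ge1$ and $\min\{1,x\}\le2\log(1+x)$, we also have $r_t^2/(N\bar\ell_t)\le2\log(\ell_t/\bar\ell_t)$ and $\log(\ell_{t-1}/\bar\ell_t)\le2/N$. Telescoping again gives the second part.

Substituting the update gives the identity in (3) with $w_t=\alpha\beta'u_{t-1}(1-D_{t-1}/\bar D_t)$. The bound on $w_t$ follows from $1\le D_{t-1}/\bar D_t\le1+2/N$. Because $x/(x+\epsilon)$ is increasing, $|m_{t-1}|/\bar D_t\le K\sqrt{Nv_t}/D_t$. Also $D_t-\bar D_t\le g_t^2/(N\sqrt{v_t})$. Therefore
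$$|y_t-r_t|\le Kr_t^2/\sqrt N, \tag{6}$$
which completes (3).

The first part of (4) follows from $\mathbb E_{t-1}r_t^2\le\min\{N,s_t^2/\bar D_t^2\}$. Finally,
$$\Big|r_t-\frac{g_t}{b_t}\Big|=\frac{|r_t|\,|D_t-b_t|}{b_t}\le\frac{|r_t|(|g_t|+s_t)}{\sqrt N\,b_t}.$$
Cauchy–Schwarz, (6) and the first part of (4) give the second part. ∎

Define the scalars
$$x_t=-\alpha\langle h_t,y_t\rangle,\qquad E_t=\alpha\sum_i h_{t,i}^2/b_{t,i}.$$
By (3), (4) and Young's inequality, $|x_t|\le Ka\|h_t\|$ and
$$
\mathbb E_{t-1}x_t\le-\frac{E_t}2+\frac{K\alpha}N\sum_i\frac{s_{t,i}^2}{b_{t,i}}\mathbb E_{t-1}r_{t,i}^2,\qquad
\mathbb E_{t-1}x_t^2\le K\alpha^2\sum_i\frac{h_{t,i}^2s_{t,i}^2}{b_{t,i}^2}. \tag{7}
$$

Both $\theta_t$ and $z_{t+1}$ lie within $Ka$ of $z_t$. When $a$ is below a small constant, we may apply Assumption 3.2 at $z_t$. With $\Lambda_t=1+\|\nabla f(z_t)\|^{\max\{1,p\}}$, it gives
$$
\|h_t\|\le K\Lambda_t,\qquad \Psi(\theta_t)\le\Psi(z_t)+K\Lambda_t,\qquad \|h_t-\nabla f(z_t)\|\le K\Lambda_t\alpha\|u_{t-1}\|. \tag{8}
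$$
Integrating the gradient from $z_t$ to $z_{t+1}$ and using (3) and (8), we obtain
$$
f(z_{t+1})-f(z_t)\le x_t+K\Lambda_t\Big(\alpha^2+\frac\alpha N\Big)\big(1+\|r_t\|^2+\|u_{t-1}\|^2\big). \tag{9}
$$

### B.2 Stopped energy and localization

Let $\tau=\inf\{t:f(z_t)>f(\theta_1)+1\}$. The indicator $I_t=\mathbf 1_{\{t<\tau\}}$ is $\mathscr F_{t-1}$-measurable. For small $a$, Lemma A.1, (8) and Assumption 3.3 show that
$$\Lambda_t+\|h_t\|+\|s_t\|+\mathbb E_{t-1}\|r_t\|^2\le K\qquad(t<\tau). \tag{10}$$

**Lemma B.2.** There is $c_0>0$ such that the following holds whenever $\alpha^2T+\alpha T/N\le c_0$. Put
$$\omega=\min\{a,\ \alpha+\alpha^2T+a^2\log(1/a)\}.$$
Then the event $\mathcal G=\{\tau>T,\ \sum_{t\le T}E_t\le4(\Delta+1)\}$ satisfies $\mathbb P(\mathcal G^c)\le K(T/N)e^{-c/\omega}$.

*Proof.* We have $a^2\le\alpha^2T\le c_0$ and $\omega\ge\max\{\alpha,a^2\}$. Set $\lambda=c_1/\omega$ for a small constant $c_1\le1$.

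Let $Z$ be the maximum of $\ell_{t,i}$ over all $i$ and all $t\le T$ with $t<\tau$. For these indices $v_{t,i}\le v_{\rm init}+N^{-1}\sum_{k\le T}I_k\|g_k\|^2$. Thus
$$\mathbb Ee^Z\le KT/N. \tag{11}$$
Summing (9) and using (1) and (2) gives, for $n\le T$ with $n<\tau$,
$$f(z_{n+1})-f(\theta_1)\le\sum_{t\le n}x_t+Kc_0+K\omega Z. \tag{12}$$

We now construct penalties $P_t\ge0$ such that, for $t<\tau$,
$$\mathbb E_{t-1}e^{\lambda(x_t-P_t)}\le\exp\big(\lambda\mathbb E_{t-1}x_t+K\lambda^2\alpha E_t\big), \tag{13}$$
and such that $\sum_{t\le T}I_tP_t\le Kc_1$ on $\{Z\le\lambda\}$.

*Case $\omega=a$.* Take $P_t=0$. For small $c_1$ we have $\lambda|x_t|\le1$. By (7), (10) and $b_{t,i}\ge\epsilon$, we have $\mathbb E_{t-1}x_t^2\le K\alpha E_t$. The inequality $e^\xi\le1+\xi+\xi^2$ for $\xi\le1$ now gives (13).

*Case $\omega<a$.* For every real $\xi$ and every $\ell>0$,
$$\exp\Big(\xi-\frac{\xi^2}{2\ell}\Big)\le1+\xi+e^{\ell/2}\xi^2. \tag{14}$$
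For $\xi\le1$ this follows from the preceding inequality. For $\xi>1$ the left side is at most $e^{\ell/2}$.

Apply (14) with $\xi_i=-d\lambda\alpha h_{t,i}y_{t,i}$ and $\ell=\bar\ell_{t,i}$. Since $e^{\bar\ell_{t,i}/2}\le Kb_{t,i}$, (3), (4) and (10) give
$$e^{\bar\ell_{t,i}/2}\,\mathbb E_{t-1}\xi_i^2\le K\lambda^2\alpha^2h_{t,i}^2/b_{t,i}.$$
Hölder's inequality over the $d$ coordinates yields (13) with
$$P_t=\sum_i\frac{\xi_i^2}{2d\lambda\bar\ell_{t,i}}\le K\lambda\alpha^2\sum_i\frac{r_{t,i}^2}{\bar\ell_{t,i}}.$$
By (2), $\sum_{t\le T}I_tP_t\le K\lambda(a^2\log Z+\alpha^2T)$. On $\{Z\le\lambda\}$ we have $Z\le a^{-2}$, so this sum is at most $K\lambda\omega=Kc_1$.

*Conclusion.* By (7) and (10), $\mathbb E_{t-1}x_t\le-E_t/2+K\alpha/N$ for $t<\tau$. Since $\lambda\alpha\le c_1$, (13) shows that
$$\exp\Big(\lambda\sum_{t\le n}I_t\big(x_t-P_t+E_t/4-K\alpha/N\big)\Big)$$
is a supermartingale when $c_1$ is small. By Ville's inequality and (11), outside an event of probability $e^{-\lambda/4}+K(T/N)e^{-\lambda}$ it never exceeds $e^{\lambda/4}$ and $Z\le\lambda$. Then (12) gives
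$$f(z_{n+1})-f(\theta_1)+\frac14\sum_{t\le n}E_t\le\frac14+K(c_0+c_1)\le1$$
for all $n\le T$ with $n<\tau$. Taking $n=\tau-1$ excludes $\tau\le T$, and taking $n=T$ bounds the energy. ∎

We also record a displacement bound. The martingale $M_k=\alpha\sum_{j<k}I_j(y_j-\mathbb E_{j-1}y_j)$ has increments of norm at most $Ka$ and conditional variance at most $K\alpha^2$ per step. By (1), (3), (4) and (10), for $t\le k<\tau$,
$$
\|\theta_k-\theta_t\|\le\|M_k-M_t\|+\alpha\sum_{j=t}^{k-1}\|h_j/b_j\|+Ka\Big(1+\frac{k-t}N\Big). \tag{15}
$$

### B.3 De-preconditioning

**Lemma B.3.** Under the hypothesis of Lemma B.2,
$$\frac1T\sum_{t\le T}\mathbb E[\|h_t\|^2\mathbf 1_{\mathcal G}]\le\frac K{a\sqrt T}.$$
If also $\alpha N\le c_0$ and $\mathbb P(\mathcal G^c)\le1/T$, with $c_0$ small enough, the bound improves to $K/(\alpha T)$.

*Proof.* On $\mathcal G$ we have $b_{t,i}\le Ke^{Z/2}$, and so $\sum_t\|h_t\|^2\le Ke^{Z/2}/\alpha$. The first claim follows from (11).

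For the second claim, put
$$n=\lceil N\rceil,\qquad W_t=\Big(1+\sum_iv_{t-1,i}\Big)^{1/2},\qquad \Phi_t=\mathbb E[I_t\|h_t\|^2W_t].$$
By (10), $\mathbb E[I_tW_t^2]\le K$, and hence $\Phi_t\le K$. For $t<\tau$ we have $b_{t,i}\le KW_t$. Splitting according to $\mathcal G$ gives
$$\sum_{t\le T}\mathbb E[I_t\|h_t\|^2/W_t]\le K/\alpha+KT\,\mathbb P(\mathcal G^c)\le K/\alpha. \tag{16}$$

Condition on $\mathscr F_{t-1}$ with $t<\tau$. For $k<\tau$ we have $\|h_k-h_t\|\le K\|\theta_k-\theta_t\|$. This follows from Assumption 3.2 at distances up to $1/L_p$, and from (10) at larger distances.

Let $J$ be the maximum of $\|h_k-h_t\|$ over $t\le k\le t+n$ with $k<\tau$. Let $M^*=\max_{t\le k\le t+n}\|M_k-M_t\|$. By (15),
$$J\le K\big(a+M^*+\alpha N(\|h_t\|+J)\big).$$
For small $c_0$ this gives $J\le\|h_t\|/20+K(a+M^*)$. The Burkholder–Rosenthal inequality gives $\mathbb E_{t-1}(M^*)^4\le Ka^4$. Therefore
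$$\big(\mathbb E_{t-1}[I_{t+n}\|h_{t+n}\|^4]\big)^{1/2}\le1.2\|h_t\|^2+Ka^2.$$
Since $\beta_2^n\le e^{-1}$, the accumulator recursion gives
$$\big(\mathbb E_{t-1}[I_{t+n}W_{t+n}^2]\big)^{1/2}\le0.61\,W_t+K.$$

Multiply these bounds and apply Cauchy–Schwarz. The resulting term $K\|h_t\|^2$ is at most $0.05\|h_t\|^2W_t+K\|h_t\|^2/W_t$. Taking expectations,
$$\Phi_{t+n}\le0.8\,\Phi_t+K\,\mathbb E[I_t\|h_t\|^2/W_t]+Ka^2 .$$
Sum over $t\le T-n$ and use (16) to obtain $\sum_{t\le T}\Phi_t\le K(N+1/\alpha+a^2T)$. Both $N$ and $a^2T=(\alpha^2T)N$ are at most $K/\alpha$. Since $W_t\ge1$, the claim follows. ∎

### B.4 The gradient after an escape

**Lemma B.4.** Let $p\le1$ and $X_0=\alpha T+a^2T+\log T$. Then $\mathbb E\max_{t\le T}\|h_t\|^4\le e^{KX_0}$.

*Proof.* For $x\ge1$, let $\sigma_x$ be the first $t$ with $\|\theta_{t+1}-\theta_1\|>x$. The event $\{t\le\sigma_x\}$ lies in $\mathscr F_{t-1}$. On it, $\|h_t\|$ and $\Psi(\theta_t)$ are at most $e^{Kx}$ by Lemma A.1, so $\mathbb E_{t-1}\|g_t\|^2\le e^{Kx}$. Thus $Z'=\max_i\ell_{\sigma_x\wedge T,i}$ satisfies $\mathbb Ee^{Z'}\le Te^{Kx}$.

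On $\{\sigma_x\le T\}$, Cauchy–Schwarz, (1) and (2) give
$$x^2\le\alpha^2T\sum_{t\le\sigma_x}\|u_t\|^2\le4d\alpha^2T(NZ'+2T).$$
If $x\ge4\sqrt d\,\alpha T$, this forces $Z'\ge x^2/(8da^2T)$. Hence
$$\mathbb P(\sigma_x\le T)\le T\exp\Big(Kx-\frac{x^2}{8da^2T}\Big).$$
For any fixed $K_1$ there is $K_2$ such that the right side is at most $e^{-K_1x}$ for all $x\ge K_2X_0$. Choose $K_1$ large and integrate this tail against $\Gamma(x)^4\le e^{Kx}$. ∎

### B.5 Proof of Theorem 4.1

**(a)** For $N=\sqrt T$ and $\alpha=c/\sqrt T$, the quantities $\alpha^2T$, $\alpha T/N$ and $\alpha N$ are small constants. Since $\omega\le a\le T^{-1/4}$, Lemma B.2 gives $\mathbb P(\mathcal G^c)\le KTe^{-cT^{1/4}}$. By Lemma B.3, the event $\mathcal G$ contributes at most $K/\sqrt T$ to $R_T$. On every run $\|\theta_t-\theta_1\|\le KaT$, so $\|h_t\|\le T^K$ by Lemma A.1. The complement therefore contributes at most $1/T$.

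**(b)** Here $a=\alpha\sqrt T$ is a small constant. Write $\Psi_t=\Psi(z_t)$. Since $p\le1$ and $\rho\le2$, Lemma A.1 and (8) give $\Lambda_t+\|h_t\|+\|s_t\|\le K\Psi_t$ at all times. Put
$$\tilde x_t=x_t/\Psi_t,\qquad \tilde E_t=E_t/\Psi_t,\qquad Q_t=\|r_t\|^2/(dT)\in[0,1].$$
Divide (9) by $\Psi_t$, use $\log(1+x)\le x$, and sum with the help of (1). For $n\le T$,
$$\log\Psi_{n+1}\le K+\sum_{t\le n}\tilde x_t+Ka\sum_{t\le n}Q_t. \tag{17}$$

We have $|\tilde x_t|\le Ka$. Since $s_{t,i}/b_{t,i}\le\sqrt T$, (7) gives
$$\mathbb E_{t-1}\tilde x_t\le-\tilde E_t/2+Ka\,\mathbb E_{t-1}Q_t,\qquad \mathbb E_{t-1}\tilde x_t^2\le Ka\tilde E_t .$$
For small $a$ it follows that
$$\mathbb E_{t-1}e^{32\tilde x_t}\le\exp(-8\tilde E_t+Ka\,\mathbb E_{t-1}Q_t).$$
Also $\mathbb E_{t-1}e^{-Q_t}\le\exp(-\mathbb E_{t-1}Q_t/2)$. Apply Ville's inequality twice and Markov's inequality once. With probability at least $1-3\delta$, for all $n\le T$,
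$$
\sum_{t\le n}\Big(\tilde x_t+\frac{\tilde E_t}4\Big)\le\frac{\log(1/\delta)}{32}+Ka\sum_{t\le n}\mathbb E_{t-1}Q_t,
$$
$$
\sum_{t\le n}\mathbb E_{t-1}Q_t\le2\sum_{t\le n}Q_t+2\log\frac1\delta,\qquad \frac1T\sum_{t\le T}\frac{\|g_t\|^2}{\Psi_t^2}\le\frac K\delta .
$$

Let $\Psi_*=\max_{t\le T+1}\Psi_t$. The last inequality gives $v_{t,i}\le K\Psi_*^2/\delta$. By (2), $\sum_{t\le T}Q_t\le K+2\log\Psi_*+\log(1/\delta)$. For $a$ small enough, independently of $\delta$, (17) becomes
$$\log\Psi_{n+1}+\frac14\sum_{t\le n}\tilde E_t\le K+\frac{\log(1/\delta)}{16}+\frac12\log\Psi_* .$$
Thus $\Psi_*\le K\delta^{-1/8}$ and $\sum_{t\le T}\tilde E_t\le K\log(e/\delta)$. Since $b_{t,i}\le K\Psi_*\delta^{-1/2}$,
$$\frac1T\sum_{t\le T}\|h_t\|^2\le\frac{K\Psi_*^2}{\alpha T\sqrt\delta}\sum_{t\le T}\tilde E_t\le\frac{K\delta^{-3/4}\log(e/\delta)}{\alpha T}.$$
This quantile bound is integrable over $\delta\in(0,1/3)$, which proves (b). ∎

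### B.6 Proof of the upper bound in Theorem 4.2

By Cauchy–Schwarz and Lemma B.4, the event $\mathcal G^c$ contributes at most $e^{KX_0}\mathbb P(\mathcal G^c)^{1/2}$ to $R_T$. By Lemma B.2, both this quantity and $\mathbb P(\mathcal G^c)$ are at most $1/T$ once $\omega X_0$ is below a small constant. Let $\alpha_*=N^{-1/4}T^{-1/2}$ and let $c_1$ be small.

*If $N\le T^{4/5}$,* take $\alpha=c_1\min\{N/T,\alpha_*,1/N\}$. Then $\alpha^2T$, $\alpha T/N$ and $\alpha N$ are at most $c_1$. Moreover $a^2T\le\alpha T$, $a\alpha T\le c_1^2$ and $a\le T^{-1/4}$. Hence
$$\omega X_0\le aX_0\le2c_1^2+T^{-1/4}\log T.$$
The second bound of Lemma B.3 gives $R_T\le K/(\alpha T)\le K\varphi_T(N)$.

*If $N>T^{4/5}$,* take $\alpha=c_1\alpha_*(\log T)^{-1/4}$. The hypothesis of Lemma B.2 again holds. Now $\alpha N\ge1$, so $\alpha\le a^2\le\alpha^2T$. It follows that $\omega\le3\alpha^2T\log T$ and $X_0\le3a^2T$. Hence
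$$\omega X_0\le9\alpha^4NT^2\log T=9c_1^4.$$
The first bound of Lemma B.3 gives $R_T\le K(\log T/N)^{1/4}$. ∎

### B.7 Proof of Theorem 4.3

Let the unhalted run continue to time $T$. Since $U^4\le T$, the quantities $\alpha^2T$, $\alpha T/N$ and $\alpha N$ are at most $c_1$. Fix $c_1$ small. As $a=c_1U^3/T$, Lemma B.2 gives
$$\mathbb P(\mathcal G^c)\le KT\exp(-cT/U^3)\le1/T .$$

On $\mathcal G$, Cauchy–Schwarz gives $\alpha\sum_{j\le T}\|h_j/b_j\|\le K\sqrt{\alpha T}\le KU$. Also $aT/N=c_1U$. By (15), $\|\theta_k-\theta_1\|\le\|M_k\|+KU$ for $k\le T$. For a large constant $K_1$, Doob's inequality gives
$$\mathbb P(\mathcal G,\ \sigma\le T)\le\mathbb P\big(\max_{k\le T}\|M_k\|>U\big)\le K\alpha^2T/U^2\le K/U^2.$$
On $\mathcal G$ we have $\|h_{t\wedge\sigma}\|^2\le\|h_t\|^2+K\mathbf 1_{\{\sigma\le T\}}$. By Lemma B.3, this event contributes at most $K/U^2$.

On every run $\|h_{t\wedge\sigma}\|\le\Gamma(K_1U+K)$. None of the constants so far depends on the small constant in the definition of $U$, which we now choose.

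For $p\le1$, the contribution of $\mathcal G^c$ is at most $KT\exp(KU-cT/U^3)$. For $p>1$, it is at most $KT\exp(e^{KU}-cT/U^3)$. Make $U^4/T$ small in the first case, and $e^{KU}\le\sqrt T$ in the second. Either contribution is then at most $1/T$. ∎

## C Proof of the lower bound in Theorem 4.2

All instances in this appendix are scalar. They embed in $\mathbb R^d$ by letting the objective ignore the other coordinates and the oracle return zero there. The first three have 1-Lipschitz derivatives, gap at most $3$ and second moment at most $2$. They therefore belong to $\mathcal C$ for every $p$.

Define $f_1$, up to a constant, by
$$f_1'(x)=-\min\{x_+,\,1,\,(4-x)_+\}.$$

**Lemma C.1 (Slow motion).** For every $\alpha$, $\ \sup_{\mathcal C}R_T\ge c\min\{1,1/(\alpha T)\}$.

*Proof.* Use $f_1$ with exact gradients and $\theta_1=1$. Each step moves right by at most $\alpha/\epsilon$. At least $\min\{T,2\epsilon/\alpha\}$ iterates therefore lie in $[1,3]$, where $|f_1'|=1$. ∎

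**Lemma C.2 (Bias).** For every $\alpha$, $\ \sup_{\mathcal C}R_T\ge c/N$.

*Proof.* For a small constant $c_1\le1/2$, put $\eta=c_1^2/N$, $H=\sqrt N/c_1$ and $\mu=\eta H/2$. Let $f'(x)=\mu\min\{1,(x+1)_+\}$ and $\theta_1=0$. The oracle returns $f'(x)-2\mu+H\xi_t$, where $\xi_t$ is Bernoulli with mean $\eta$. It is unbiased and has variance at most $1$.

By the maximal inequality for averages, with probability at least $1/2$ we have $\sum_{t\le n}\xi_t\le2\eta n$ for all $n$. We show by induction that on this event all iterates are nonnegative.

Suppose $\theta_1,\dots,\theta_n\ge0$, so that $g_t=-\mu+H\xi_t$ for $t\le n$. Expand
$$\theta_{n+1}=-\alpha(1-\beta_1)\sum_{k\le n}\sum_{t=k}^n\beta_1^{t-k}g_k/D_t .$$
By (5), each positive answer contributes at least $-2a$. Their total is at least $-4c_1^2\alpha n/\sqrt N$.

At least $n/2$ answers equal $-\mu$, and such an answer at time $k$ contributes at least $\alpha(1-\beta_1)\mu/D_k$. Moreover $\sum_{t\le n}v_t\le nv_{\rm init}+\sum_{t\le n}g_t^2\le Kn$, so $\sum_{t\le n}D_t\le Kn$. By Cauchy–Schwarz, these answers contribute at least $c\,c_1\alpha n/\sqrt N$.

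For small $c_1$ the second contribution dominates, and $\theta_{n+1}\ge0$. Thus $R_T\ge\mu^2/2$. ∎

**Lemma C.3 (A frozen denominator).** Fix $K_1$. If $\alpha\le K_1\alpha_*\log T$, then
$$\sup_{\mathcal C}R_T\ge c\min\Big\{\frac1{a\sqrt T},\ \frac N{T\log T}\Big\}.$$

*Proof.* The hypothesis gives $\alpha\le a\le K_1T^{-1/4}\log T\to0$. Put $\kappa=\min\{\sqrt{T/N},\,c_1\alpha N/\log T\}$ for a small constant $c_1$. It suffices to prove the bound $c\kappa/(\alpha T)$, a quantity that is at most $c$. For $\kappa\le1$ this follows from Lemma C.1. Assume $\kappa>1$; then $a\ge T^{-1/2}$.

Use $f_1$ with $\theta_1=0$, and put $H=\kappa\sqrt N\le\sqrt T$. The oracle is exact except at $0$. There it returns each of $\pm H$ with probability $1/(2H^2)$, and $0$ otherwise. With probability at least $c$, the first nonzero answer equals $-H$ and occurs at a time $k\le T/4$.

On this event all later answers lie in $[-1,0]$, and the iterates are nondecreasing. For $k\le t\le k+N/2$ we have $c\kappa\le D_t\le K\kappa$. Hence $\theta_{k+1}\ge ca$, and $\theta_{t+1}\ge(1+c\alpha/\kappa)\theta_t$ in this window while $\theta_t\le1$. The iterate reaches $1$ within $K\kappa\log T/\alpha\le N/4$ steps, provided $c_1$ is small.

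Within the window, the answer $-H$ accounts for a total displacement of at most $K\alpha H/\kappa=Ka\le1$. The other answers account for at most $K\alpha/\kappa$ per step. Since $\kappa/\alpha\le N/4$, at least $c\kappa/\alpha$ iterates of the window lie in $[1,3]$. ∎

**Lemma C.4 (Escape).** Let $p=1$ and $\rho>2$. There is $K_1$ such that $\sup_{\mathcal C}R_T\ge1$ whenever $\alpha\ge K_1\alpha_*\log T$.

*Proof.* Take $K_1\ge1$, so that $\alpha T\ge T^{1/4}$. Let $f(x)=e^x$ and $\theta_1=0$. Then $f-f^*=f'=:h$, and Assumption 3.2 holds with $L_p=2$. Put
$$X=\frac{6\log T}{\rho-2},\qquad H=T^2e^X .$$
The oracle is defined as follows.

- At $x<X$ it returns $h+\xi$. The noise $\xi$ takes each value $\pm H$ with probability $1/(2H^2)$ and is otherwise $0$.
- At $x\ge X$ it returns $-T^2h$ with probability $1-1/T$, and $(T^3-T^2+T)h$ otherwise.

It is unbiased. Its second moment is $h^2+1$ in the first case and at most $2T^5h^2\le(2/T)h^\rho$ in the second. Hence Assumption 3.3 holds. We follow a single sequence of oracle outcomes.

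*Climbing.* Fix an integer $q\in[1,N]$. Select $\xi=-H$ at times $1,1+q,1+2q,\dots$ and $\xi=0$ at the other times, until the first time $t_0$ with $\theta_{t_0}\ge X$. For $t<t_0$ we have $0<h_t\le H/T^2$. Since $\beta_2^q\ge1/4$ and $1-\beta_2^q\ge q/(2N)$,
$$\frac H{4\sqrt N}\le D_t\le\frac{KH}{\sqrt q}.$$
Also $m_t\le H/T^2$ for all $t<t_0$, and $m_t\le-cH$ at spike times.

A spike step therefore moves right by at least $2c_2\alpha\sqrt q$, for a constant $c_2$. The other steps of a period together move left by at most $4\alpha q\sqrt N/T^2\le c_2\alpha\sqrt q$. Consequently at most $n=\lceil X/(c_2\alpha\sqrt q)\rceil$ spikes occur before $t_0$. Choose
$$q=\big\lfloor\min\{N,(c_2\alpha T/(4X))^2\}\big\rfloor\ge1.$$
Then
$$t_0\le2+(n-1)q\le2+\frac T4,\qquad n\le1+K\Big(\frac{\log T}a+\frac{\log^2T}{\alpha^2T}\Big). \tag{18}$$

*Running uphill.* From $t_0$ on, select the answer $-G_t$, where $G_t=T^2e^{\theta_t}\ge H$. The step that reached $X$ was rightward, so $m_{t_0-1}<0$. Inductively, $m_t\le-(1-\beta_1)G_t$, the sequence $G_t$ increases, and $v_t\le G_t^2$. Thus $\delta_t:=\theta_{t+1}-\theta_t\ge c\alpha$.

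For a second speed bound, put $V_t=NH^2+\sum_{k=t_0}^tG_k^2$. Then $D_t\le2\sqrt{V_t/N}$, so $\delta_t\ge caG_t/\sqrt{V_t}$. It follows that
$$\sqrt{V_t}-\sqrt{V_{t-1}}\le\frac{G_t^2}{\sqrt{V_t}}\le\frac{KG_t\delta_t}a\le\frac{K(G_{t+1}-G_t)}a .$$
Sum up to time $t-1$ and use $\sqrt{V_t}\le\sqrt{V_{t-1}}+G_t$ to obtain
$$\sqrt{V_t}\le\sqrt NH+(1+K/a)G_t.$$
After $\lceil K\log T/\alpha\rceil\le T/4$ steps of this phase, $G_t\ge TH\ge H/\alpha$. From then on,
$$\delta_t\ge\frac c{1+1/a+1/a^2}\ge c\min\{1,a^2\}.$$
Therefore $\theta_T\ge cT(\alpha+\min\{1,a^2\})$.

*Balance.* The selected outcomes have probability at least $(2H^2)^{-n}(1-1/T)^T$, and $\log H\le K\log T$. Keeping only the last term of $R_T$ and using (18),
$$
\log R_T\ge cT\big(\alpha+\min\{1,a^2\}\big)-K\Big(\log T+\frac{\log^2T}a+\frac{\log^3T}{\alpha^2T}\Big).
$$
The right side increases with $\alpha$. At $\alpha=K_1\alpha_*\log T$ we have $a\le1$, and it is at least
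$$(cK_1-K)\big(T^{1/2}N^{-1/4}+\sqrt N\big)\log T .$$
This is nonnegative for large $K_1$. ∎

To finish the proof, take $K_1$ from Lemma C.4. If $\alpha\ge K_1\alpha_*\log T$, then $\sup_{\mathcal C}R_T\ge1\ge\varphi_T(N)$. Otherwise,
$$\frac1{\alpha T}\ge\frac{cN^{1/4}}{\sqrt T\log T},\qquad \frac1{a\sqrt T}\ge\frac c{N^{1/4}\log T}.$$
Lemmas C.1–C.3 then give all three terms of $c\varphi_T(N)/\log T$. ∎

## D Proof of Theorem 4.4

Let $\kappa=\frac12\log p>0$, and define
$$Y(x)=\exp(e^{\kappa x}),\qquad S=Y-1,\qquad F(x)=\int_{-\infty}^xS .$$
The integral converges, $F$ is convex, and $\inf F=0$. Moreover,
$$Y(x+1)=Y(x)^{\sqrt p},\qquad S'=\kappa Y\log Y\le KY^{\sqrt p}. \tag{19}$$
On $[x-1,x+1]$ we therefore have $S'\le KY(x)^p\le K(1+S(x)^p)$. So $F$ satisfies Assumption 3.2 with constants depending only on $p$.

### D.1 Part (a)

Fix $\eta\in(1/B,1)$. Put $X=\kappa^{-1}\log(K_1T)$ for a large constant $K_1$, and $\mu=1/(X+1)$. Both instances start at $0$.

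The first instance has exact gradients and the convex objective $f_0$ given by
$$f_0'(x)=-\mu\min\{1,(X+1-x)_+\}.$$
Its gap is at most $1$.

The second instance has objective $F$. Its oracle returns $f_0'(x)$ with probability $1-\eta$, and $(S(x)-(1-\eta)f_0'(x))/\eta$ otherwise. It is unbiased, and its second moment is at most
$$1+(S+1)^2/\eta\le BS^2+K\le BS^{\rho_2}+K .$$

On the second instance, all queries use the first branch with probability at least $(1-\eta)^T$. This event can be taken independent of the algorithm's own randomness. On it, the algorithm behaves exactly as on the first instance.

If $\hat\theta\le X$ with probability at least $1/2$ on the first instance, then $\mathbb E|f_0'(\hat\theta)|\ge\mu/2\ge c/\log T$. Otherwise, on the second instance,
$$\mathbb E|F'(\hat\theta)|\ge\tfrac12(1-\eta)^T(e^{K_1T}-1)\ge1$$
for $K_1$ large enough. In dimension $d$, apply this argument to the first coordinate.

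Jensen's inequality gives the lower bound for the squared norm. The matching upper bound is Theorem 4.3, with output $\theta_{t\wedge\sigma}$ at a uniformly random $t\le T$. ∎

### D.2 Part (b)

Let $K_1$ be a large constant. If $\alpha T\le K_1\log T$, the noiseless instance of Lemma C.1 gives the claim. Assume $\alpha T>K_1\log T$. It suffices to work in $\mathbb R^2$.

*A reference path.* Let $\vartheta_1=0,\vartheta_2,\dots,\vartheta_T$ be the scalar Adam iterates produced by the answers $-S(\vartheta_t)$. These answers have increasing magnitudes, all at least $1$. Hence $m_t\le-(1-\beta_1)S(\vartheta_t)$ and $D_t\le KS(\vartheta_t)$, and so
$$\vartheta_{t+1}-\vartheta_t\ge c\alpha\ge3/T .$$
Call $t$ *high* if $Y(\vartheta_t-1)^{\sqrt p-1}\ge T$. If $t$ is not high, (19) gives $S(\vartheta_t)\le T^K$. The index $1$ is not high.

*The objective.* Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For each high $t$, consider the disc of radius $1/T$ centered at $\vartheta_te_1$. These discs are disjoint, and each contains only one point of the path.

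Let $\Theta$ rotate each point $x$ of such a disc about its center through the angle $\pi\chi(T\|x-\vartheta_te_1\|)$. Outside the discs, let $\Theta$ be the identity. This is a smooth diffeomorphism, inverted by the opposite rotations. By scaling,
$$\|D\Theta\|+\|(D\Theta)^{-1}\|\le K,\qquad \|D^2\Theta\|\le KT,$$
with absolute constants. Let $\phi$ be the first coordinate of $\Theta$, and set $f=F\circ\phi$ and $\theta_1=0$. Then $f^*=0$, $f(\theta_1)=F(0)$ and $\|\nabla f\|\ge cS(\phi)$. Also
$$\nabla^2f=S'(\phi)\nabla\phi\nabla\phi^{\top}+S(\phi)\nabla^2\phi .$$

The last term vanishes outside the discs, and inside them $T\le Y(\phi)^{\sqrt p-1}$. With (19), this gives $\|\nabla^2f\|\le KY(\phi)^{\sqrt p}$ everywhere. Since $|\phi(x)-x_1|\le2/T$, the condition $\|x'-x\|\le1/2$ implies $\phi(x')\le\phi(x)+1$. For such points,
$$\|\nabla^2f(x')\|\le KY(\phi(x))^p\le K(1+\|\nabla f(x)\|^p).$$
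So Assumption 3.2 holds with constants depending only on $p$.

*The oracle.* Near a high point, $\phi(x)=2\vartheta_t-x_1$. The true gradient at that point is therefore $-S(\vartheta_t)e_1$, which is the answer the reference path requires.

At the other points of the path, the gradient is $Se_1$ with $S=S(\vartheta_t)\ge1$. There the oracle adds noise $\xi e_1$, where
$$
\xi=\begin{cases}-2S&\text{with probability }\eta_t=e^{-4S^2},\\ 2S\eta_t/(1-\eta_t)&\text{otherwise.}\end{cases}
$$
Everywhere else the oracle is exact. The noise is centered, and its second value is at most $1$. Hence $\mathbb Ee^{\xi^2}\le1+e<4$, and Assumption 3.3 holds.

Adam follows the reference path with probability at least $\prod_{t\text{ not high}}\eta_t\ge\exp(-T^K)$, where $K$ depends only on $p$. On this event $\vartheta_T\ge cK_1\log T$, so
$$\|\nabla f(\theta_T)\|=S(\vartheta_T)\ge\exp(T^{cK_1})-1 .$$
For $K_1$ large enough this gives $R_T\ge1$, which completes the proof. ∎
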